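# The Price of List Global Stability for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afzali, Ashtiani and Liaw learn mixtures of $k$ Gaussians in $\mathbb R^d$ privately and agnostically, to additive error $\alpha$, from about $k^2d^4/\alpha^2$ samples. They use a reduction to list global stability. We prove that no better stable learner can lower the cost of this reduction: a learner with $m$ samples and lists of size $L$ must have $\log (2L)=\Omega(\min\{kd^2,\,k^2d^4/(\alpha^2m)\})$, even in the realizable setting. We then construct agnostic learners for unrestricted mixtures that attain this trade-off up to logarithmic factors when $k\le d^3/\alpha$, and for all $k$ when a random seed is shared. As a consequence, we determine the sample complexity of replicably learning Gaussian mixtures, up to logarithmic factors.

## 1 Introduction

A density estimator receives i.i.d. samples from an unknown distribution $g$ and should return a distribution close to $g$ in total variation distance. In the *agnostic* setting $g$ is arbitrary, and the error is compared with $\mathrm{OPT}=\inf_{f\in\mathcal F}d_{\rm TV}(g,f)$ for a known class $\mathcal F$. In the *realizable* setting $g\in\mathcal F$.

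One way to make an estimator differentially private is to run it on disjoint batches and release an answer that recurs. The following notion, adapted to density estimation in [AAL25] from [GGKM21, GKM21], guarantees that such an answer exists.

**Definition 1.1 (List global stability).** Let $\mathcal A$ map $m$ samples to a list of at most $L$ distributions. It is a *$(C,\alpha)$-accurate $(m,\rho,L)$-list-globally-stable learner* for $\mathcal F$ if for every $g$ there is a distribution $\tilde g$ with
$$\Pr_{S\sim g^m}[\tilde g\in\mathcal A(S)]\ge\rho\qquad\text{and}\qquad d_{\rm TV}(\tilde g,g)\le C\cdot\mathrm{OPT}+\alpha .$$

We also consider *seeded* learners. These receive an independent random seed $\omega$, on which $\tilde g$ may depend. With probability at least $\rho$ over $(S,\omega)$, the distribution $\tilde g$ must be both listed and accurate.

### 1.1 List global stability for GMMs

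Let $\mathcal M_{k,d}$ be the class of mixtures of at most $k$ nondegenerate Gaussians in $\mathbb R^d$ (GMMs), with no bounds on the parameters. Write $D=kd^2$. Without privacy, $\tilde\Theta(D/\alpha^2)$ samples are necessary and sufficient [ABH+20].

The private learner of Afzali, Ashtiani and Liaw [AAL25] has two ingredients. The first is a reduction. It turns a list globally stable learner with $\rho=0.91$ into an $(\varepsilon,\delta)$-private learner with failure probability $\beta$, using, up to logarithmic factors,
$$\frac{\log(L/\delta\beta)}{\varepsilon}\Big(m+\frac{\log(L/\beta)}{\alpha^2}\Big)\tag{1.1}$$
samples. The second is a $(3,\alpha)$-accurate $(m,0.91,L)$-list-globally-stable learner for $\mathcal M_{k,d}$ with
$$m=\tilde O(kd/\alpha),\qquad \log L=\tilde O(D).\tag{1.2}$$

The resulting bound is quadratic in $D$. The learner in (1.2) simply enumerates subsets of its sample, so it looks like the place to improve.

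> How short can the list of a stable learner for GMMs be, as a function of its sample size? Can any such learner make (1.1) subquadratic in $D$?

### 1.2 Our contributions

Our first result is a lower bound for every sample size.

**Theorem 1.2 (Lower bound).** *There are absolute constants $c,\alpha_0>0$ such that the following holds for all $k,d\ge1$ and $\alpha\le\alpha_0$. If a learner, possibly seeded, satisfies Definition 1.1 for every $g\in\mathcal M_{k,d}$, then*
$$\log\frac{L}{\rho^2}\ \ge\ c\min\Big\{D,\ \frac{D^2}{\alpha^2m}\Big\}.$$

The learner may be improper. The hard mixtures have equal weights, known means and covariances close to the identity.

**Corollary 1.3.** *Let $\alpha\le\alpha_0$ and $\beta\le1/2$. For every list globally stable learner for $\mathcal M_{k,d}$ with $\rho=0.91$, the quantity (1.1) is $\Omega(k^2d^4/(\alpha^2\varepsilon))$.*

So the dependence on $k,d,\alpha,\varepsilon$ in [AAL25] is the best that their reduction can give. This is a limit on stability and not on privacy, since other methods do better in the realizable setting [AMN24].

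Our second result shows that lists can shrink at the rate that Theorem 1.2 allows.

**Theorem 1.4 (Upper bound).** *Fix $C>3$. There is $m_0=\tilde O(kd/\alpha)$ such that, for every $m\ge m_0$, the class $\mathcal M_{k,d}$ has a $(C,\alpha)$-accurate $(m,0.91,L)$-list-globally-stable learner with*
$$\log L=\tilde O\Big(1+\min\Big\{D,\ \frac{D^2}{\alpha^2m}+\sqrt{\frac{k^3d}{\alpha m}}\Big\}\Big).$$
*For some $m=\tilde O(D^2/\alpha^2+k^3d/\alpha)$, the list has size $\mathrm{poly}(k,d,1/\alpha)$. For seeded learners the square root term can be omitted.*

If $k\le d^3/\alpha$, the square root is at most $1+D^2/(\alpha^2m)$. The optimal list size then satisfies
$$\log(2L)=\tilde\Theta\Big(1+\min\Big\{kd^2,\ \frac{k^2d^4}{\alpha^2m}\Big\}\Big)\qquad\text{for all }m\ge m_0 .$$
With a seed this holds for every $k$. We do not know whether unseeded learners need the square root term when $k>d^3/\alpha$.

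The same arguments apply to replicability [ILPS22]. A seeded algorithm with a single output is *$\eta$-replicable* if two runs with the same seed and independent samples from $g$ agree with probability at least $1-\eta$.

**Theorem 1.5 (Replicable learning of GMMs).** *Fix $C>3$, and let $\alpha\le\alpha_0$ and $\eta\le1/50$. For all $k$ and $d$, the sample complexity of $\eta$-replicably learning $\mathcal M_{k,d}$ to error $C\cdot\mathrm{OPT}+\alpha$, with failure probability $\eta$, is*
$$\tilde\Theta\Big(\frac{k^2d^4}{\alpha^2\eta^2}\Big).$$
*The lower bound has no logarithmic loss and holds in the realizable setting.*

The closest earlier result is a trade-off of the same shape for list replicable estimation of coin biases, due to Chen, Bastan, Pavan and Vinodchandran [CBPV26]. Section 6 compares the two. Our algorithms are not computationally efficient.

### 1.3 Paper organization

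Section 2 collects notation and tools. Section 3 proves the lower bounds. Section 4 constructs the seeded learners, and Section 5 removes the seed. Section 6 discusses related work.

## 2 Preliminaries

Logarithms are natural, $\alpha\le1/2$, and all algorithms are measurable. The notation $\tilde O$ hides polylogarithmic factors in $k,d,m,1/\alpha$ and the inverse failure probabilities. We write $\hat g_S$ for the empirical distribution of $S$.

**Lemma 2.1 ([DMR18, Theorem 1.1]).** *Two Gaussians with the same mean and precision matrices $P,P'$ are at total variation distance at least $\frac1{100}\min\{1,\|P^{-1/2}(P'-P)P^{-1/2}\|_F\}$.*

**Lemma 2.2 (Relative VC inequality, see [BBL05, Theorem 5.1]).** *Let a countable family of sets have growth function $\Pi$, and let $S\sim g^m$. With probability at least $1-8\Pi(2m)e^{-m\epsilon^2/4}$, every set $A$ in the family satisfies $|\hat g_S(A)-g(A)|\le\epsilon\sqrt{\max\{g(A),\hat g_S(A)\}}$.*

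To bound growth functions, we use the standard fact that $s$ affine functions on $\mathbb R^u$ have at most $(2s+1)^u$ sign patterns.

**Lemma 2.3 (Exponential clocks, see [AS19]).** *Let $(\omega_h)$ be i.i.d. exponential variables of mean one, indexed by a countable set. For a finitely supported distribution $Q$, the minimizer of $\omega_h/Q(h)$ has law $Q$, and the minimum is exponential of mean one. The minimizers for $Q$ and $Q'$ differ with probability at most $2d_{\rm TV}(Q,Q')$.*

### 2.1 The space of Gaussians

Put $q=d+1$, and write $\bar x=(1,x)\in\mathbb R^q$ for $x\in\mathbb R^d$. Let $G$ be the group of lower triangular $q\times q$ matrices with positive diagonal and top left entry $1$. For $X\in G$, let $\mathcal N_X$ be the law of $x$ when $\bar x=X\bar z$ and $z\sim\mathcal N(0,I_d)$. This identifies $G$ with the nondegenerate Gaussians. Using the operator norm, define the left invariant metric
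$$\mathrm{dist}(X,Y)=\log\max\{\|X^{-1}Y\|,\|Y^{-1}X\|\}.$$

For a set $\mathcal T$ of $q$ affinely independent points, define $Y_{\mathcal T}\in G$ by $Y_{\mathcal T}Y_{\mathcal T}^\top=\frac1q\sum_{x\in\mathcal T}\bar x\bar x^\top$. Applying $X\in G$ to the points replaces $Y_{\mathcal T}$ by $XY_{\mathcal T}$. If $Z$ has the vectors $\bar x$, $x\in\mathcal T$, as columns, then $Y_{\mathcal T}$ and $Z/\sqrt q$ have the same singular values.

The next claim is proved in Appendix A.

**Claim 2.4.**

(a) *If $\mathrm{dist}(X,Y)\le\xi\le1/2$, then $d_{\rm TV}(\mathcal N_X,\mathcal N_Y)\le\sqrt q\,\xi$.*

(b) *A $\xi$-separated subset of a ball of radius $r$ in $G$ has at most $(1+2e^{2r}/\xi)^{q^2}$ elements.*

(c) *For a unit vector $v\in\mathbb R^q$ and $z\sim\mathcal N(0,I_d)$, we have $\Pr[|\langle v,\bar z\rangle|\le s]\le2s$.*

Fix a maximal $(\alpha/\sqrt q)$-separated set $\mathcal C\subset G$. It is countable, and it is an $\alpha$-cover of the Gaussians in total variation.

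## 3 Lower bounds for stable learning of GMMs

We begin with an overview. Group the parameters according to their stable output, and dilate each group by a factor $1+t$. Volumes grow by $e^{\Omega(Dt)}$. Each parameter moves by only $O(t\alpha)$, so its old output is still listed with probability $\rho^2e^{-O(mt^2\alpha^2)}$. The dilated groups must overlap heavily, and this forces long lists. Total variation controls only the average error of the components, so we truncate the dilation separately in each component.

Let $N=kd(d+1)/2\ge D/2$. Identify $\mathbb R^N$ with the $k$-tuples $\theta=(\theta_1,\dots,\theta_k)$ of symmetric $d\times d$ matrices. For $s\in[0,1]$ put
$$\Theta_s=\{\theta:\|\theta_i\|_F\le(1+s)/8\text{ for all }i\},\qquad f_\theta=\frac1k\sum_{i=1}^k\mathcal N\big(\mu_i,(I+\theta_i)^{-1}\big).$$
Fix the means so far apart that, for every $\theta\in\Theta_1$, the nearest mean identifies the component of a sample with probability at least $1-\alpha$.

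**Lemma 3.1.** *Let $\theta,\theta'\in\Theta_1$.*

(a) *$\frac1k\sum_i\|\theta_i-\theta_i'\|_F\le125\,(d_{\rm TV}(f_\theta,f_{\theta'})+2\alpha)$.*

(b) *If $\|\theta_i-\theta_i'\|_F\le\epsilon$ for all $i$, then $\int f_\theta^2/f_{\theta'}\le e^{2\epsilon^2}$.*

*Proof.* Let $f_i,f_i'$ be the $i$-th components, and let $E_i=(I+\theta_i)^{-1/2}(\theta_i'-\theta_i)(I+\theta_i)^{-1/2}$. Then
$$\tfrac45\|\theta_i-\theta_i'\|_F\le\|E_i\|_F\le\tfrac43\|\theta_i-\theta_i'\|_F\le\tfrac23 .$$

(a) The two joint laws of a sample and its component index are at distance $\frac1k\sum_id_{\rm TV}(f_i,f_i')$. The index can be recovered from the sample with error probability at most $\alpha$, so this distance is at most $d_{\rm TV}(f_\theta,f_{\theta'})+2\alpha$. Now apply Lemma 2.1.

(b) A Gaussian integral gives $\int f_i^2/f_i'=\det(I-E_i^2)^{-1/2}\le e^{\|E_i\|_F^2}\le e^{2\epsilon^2}$. By Cauchy–Schwarz, $f_\theta^2/f_{\theta'}\le\frac1k\sum_if_i^2/f_i'$ pointwise. ∎

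Set $\alpha_0=1/64000$ and $a=1000\alpha\le1/64$.

**Lemma 3.2 (Dilation).** *Let $h$ be any distribution, let $V=\{\theta\in\Theta_0:d_{\rm TV}(f_\theta,h)\le\alpha\}$, and let $t\in(0,1]$. There is an injective Lipschitz map $\varphi_h:\Theta_0\to\Theta_{t/8}$ that moves each $\theta_i$ by at most $ta$ and has Jacobian determinant at least $(1+t)^{N/2}$ almost everywhere on $V$.*

*Proof.* We may assume that $V$ contains a point $\theta^*$. Let $\pi$ be the Euclidean projection onto the Frobenius ball of radius $a$ about the origin, and define
$$\varphi_h(\theta)_i=\theta_i+t\,\pi(\theta_i-\theta_i^*).$$
Each block moves by at most $ta\le t/64$, so the image lies in $\Theta_{t/8}$. In each block the map is radial about $\theta_i^*$ with a strictly increasing profile, so it is injective.

The derivative of $\pi$ is positive semidefinite wherever it exists, and is the identity inside the ball. For $\theta\in V$, Lemma 3.1(a) gives $\frac1k\sum_i\|\theta_i-\theta_i^*\|_F\le500\alpha=a/2$. So at least $k/2$ blocks satisfy $\|\theta_i-\theta_i^*\|_F<a$. Each of them contributes a factor $(1+t)^{N/k}$ to the determinant, and each other block contributes at least $1$. ∎

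Since $\log(1+t)\ge t\log2$ on $[0,1]$, we have
$$(1+t)^{N/2}\,\frac{\mathrm{vol}(\Theta_0)}{\mathrm{vol}(\Theta_{t/8})}=\frac{(1+t)^{N/2}}{(1+t/8)^N}\ge e^{Nt/5}.\tag{3.1}$$

**Proof of Theorem 1.2.** Fix the seed, if there is one. Let $p_h(\theta)=\Pr_{S\sim f_\theta^m}[h\in\mathcal A(S)]$. This is continuous in $\theta$, and $\sum_hp_h(\theta)\le L$. The measures $f_\theta^m$ are mutually absolutely continuous, so only countably many $p_h$ are not identically zero. For $\theta\in\Theta_0$ let
$$s(\theta)=\max\{p_h(\theta):d_{\rm TV}(f_\theta,h)\le\alpha\}.$$
The maximum exists because the $p_h(\theta)$ are summable. Partition $\{s>0\}$ into measurable sets $V_h$ according to the first maximizer in a fixed enumeration.

For $\theta\in V_h$, Cauchy–Schwarz and Lemma 3.1(b) give
$$s(\theta)^2=p_h(\theta)^2\le p_h(\varphi_h(\theta))\Big(\int f_\theta^2/f_{\varphi_h(\theta)}\Big)^m\le p_h(\varphi_h(\theta))\,e^{2mt^2a^2}.\tag{3.2}$$
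By the change of variables formula,
$$L\cdot\mathrm{vol}(\Theta_{t/8})\ge\sum_h\int_{\varphi_h(V_h)}p_h\ge(1+t)^{N/2}e^{-2mt^2a^2}\int_{\Theta_0}s^2 .$$
Choose $t=\min\{1,N/(20ma^2)\}$, so that $2mt^2a^2\le Nt/10$. By (3.1), a uniform $\theta\in\Theta_0$ satisfies $\mathbb E\,s(\theta)^2\le Le^{-Nt/10}$.

For every $\theta$, the average of $s(\theta)$ over the seed is at least $\rho$. Averaging over the seed and using Jensen's inequality gives $\rho^2\le Le^{-Nt/10}$, which is the claim. ∎

**Proof of Corollary 1.3.** Since $0.91^{-2}<2$, either $\log(2L)\ge cD$ or $m\log(2L)\ge cD^2/\alpha^2$. In both cases $\log(2L)\,(m+\log(2L)/\alpha^2)=\Omega(D^2/\alpha^2)$. ∎

**Proof of the lower bound in Theorem 1.5.** Keep the notation above, with $L=1$. Two runs agree on an accurate output with probability at least $1-2\eta$. Given the seed and $\theta$, this probability is at most $s(\theta)$. So some seed has $\mathbb E\,s(\theta)\ge1-2\eta$. For this seed, $s\ge3/4$ on at least a $1-8\eta$ fraction of $\Theta_0$.

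Take $t=50\eta/N\le1$, and suppose that $2mt^2a^2\le1/10$. By (3.2), $p_h\ge\frac9{16}e^{-1/10}>\frac12$ on $\varphi_h(V_h\cap\{s\ge3/4\})$. As $\sum_hp_h\le1$, these images are disjoint. Then (3.1) gives $(1-8\eta)e^{10\eta}\le1$, which is false for $0<\eta\le1/50$. Hence $m>1/(20t^2a^2)=\Omega(D^2/(\alpha^2\eta^2))$. ∎

## 4 Stable learning of GMMs with a shared seed

The seeded learner has three steps.

**Step I.** Define a minimum distance loss on mixtures of total mass at most one. Missing mass is charged at a slightly lower rate than misplaced mass.

**Step II.** Form the Gibbs distribution of this loss over the finitely many mixtures that the sample supports. Because of the lower rate, it concentrates on a finite set that depends only on $g$. On that set it varies little between samples.

**Step III.** Use the seed to sample from the Gibbs distribution. List every hypothesis that another sample would plausibly have selected.

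Fix $\gamma\in(0,1/2]$ with $(2+\frac1{1-\gamma})(1+\gamma)\le C$. From now on constants may depend on $\gamma$. It suffices to achieve error $C\cdot\mathrm{OPT}+O(\alpha)$ and then rescale $\alpha$. Let $K=\lceil k/\alpha\rceil$ and $\beta\in(0,1/100]$. The construction takes a set $P\subseteq\mathcal C$ as a parameter. The seeded learners use $P=\mathcal C$, and Section 5 uses finite sets $P$.

### 4.1 The loss

A *hypothesis* consists of $k$ slots. Each slot is empty or holds a pair $(w,X)$ with $w\in\{1/K,2/K,\dots,1\}$ and $X\in P$, and the weights sum to at most $1$. We also view a hypothesis as the measure $h=\sum w\mathcal N_X$, of mass $|h|$. To *output* $h$ means to output $h/|h|$, or $\mathcal N(0,I)$ if $h=0$. The output dominates $h$, so its distance from $g$ is at most
$$e(h):=\sup_A(g-h)(A)=\sup_A(h-g)(A)+1-|h| .$$

For each $g$, fix a mixture $f=\sum_{i\le k}w_i\mathcal N_{X_i}$ with all $X_i\in\mathcal C$ and $\tau:=d_{\rm TV}(g,f)\le\mathrm{OPT}+2\alpha$. Taking densities with respect to a common measure, put
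$$g_i=w_i\mathcal N_{X_i}\min\{1,g/f\},\qquad v_i=\textstyle\int g_i .$$
Then $\sum_ig_i=\min\{f,g\}$ and $\sum_iv_i=1-\tau$. Call $i$ *heavy* if $v_i\ge\vartheta:=(\gamma\tau+\alpha)/k$. Call $P$ *adequate* for $g$ if it contains $X_i$ for every heavy $i$.

If $P$ is adequate, keep the heavy components of $f$ and round their weights down. This gives a hypothesis $h^*$ with
$$e(h^*)\le\tau+k\vartheta+k/K\le(1+\gamma)\mathrm{OPT}+5\alpha.\tag{4.1}$$

The loss uses two kinds of sets.

*Comparison sets.* Given $h,h'$, let $a_1,\dots,a_k$ and $a_{k+1},\dots,a_{2k}$ be the weighted densities in their slots, with $0$ for an empty slot. Let $a_*=\max_ia_i$, and put
$$A(h,h')=\Big\{x:\sum_{i\le k}\lfloor Ka_i/a_*\rfloor>\sum_{i>k}\lfloor Ka_i/a_*\rfloor\Big\},\qquad A(0,0)=\emptyset .$$
Wherever this set disagrees with $\{h>h'\}$, we have $|h-h'|\le ka_*/K\le\alpha(h+h')$. Therefore
$$(h-h')(A(h,h'))\ge\sup_A(h-h')(A)-2\alpha.\tag{4.2}$$

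*Probes.* Let $R=\sqrt{8q/\gamma}$. Let $\mathcal V$ be a $\gamma/(32R)$-net of the unit sphere of $\mathbb R^q$, of size $q^{O(q)}$. The *probes* of $X\in P$ are the sets
$$\{x:\ \|X^{-1}\bar x\|\le R,\ \ |\langle v,X^{-1}\bar x\rangle|>\gamma/16\},\qquad v\in\mathcal V.$$
By Markov's inequality and Claim 2.4(c), each has $\mathcal N_X$-measure at least $1-\gamma/4$.

A *test for $h$* is the union of one comparison set $A(h',h'')$, for arbitrary hypotheses $h',h''$, and at most one probe of each nonempty slot of $h$. Define
$$\ell_S(h)=\sup_{A\text{ a test for }h}(h-\hat g_S)(A)+(1-\gamma)(1-|h|).$$
The empty set is a test, so the supremum is nonnegative. Changing one of the $m$ sample points changes $\ell_S(h)$ by at most $1/m$.

Call $S$ *good* if the following hold.

- Every test $A$ satisfies $|\hat g_S(A)-g(A)|\le\alpha$.
- Every probe $B$ with $g(B)\ge\gamma/(8K)$ contains a point of $S$.
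- Every probe $B$ with $g(B)<\gamma/(8K)$ satisfies $\hat g_S(B)\le\gamma/(4K)$.

**Lemma 4.1.** *There is $m_1=\tilde O(D/\alpha^2)$ such that $S\sim g^m$ is good with probability at least $1-\beta$ whenever $m\ge m_1$.*

*Proof.* A probe is determined by the signs of two quadratic polynomials. At a fixed point, each is linear in at most $q^2$ coefficients. So probes have growth function at most $(2m+1)^{2q^2}$.

Given which slots are empty, a comparison set is determined by the signs of
$$\log a_i-\log a_j-\log(l/K),\qquad l\in[K],\tag{4.3}$$
over nonempty slots $i,j$. These are affine in the coefficients of the quadratics $\log a_i$, of which there are at most $2kq^2$. Hence tests have growth function $(Km)^{O(D)}$. Apply Lemma 2.2 to tests with $\epsilon=\alpha$, and to probes with $\epsilon^2=\gamma/(32K)$. ∎

From now on assume $m\ge m_1\ge D/\alpha^2$.

### 4.2 The Gibbs distribution

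Call $X\in P$ *visible* if $S$ meets all of its probes. Call it *deep* if $g(B)\ge\gamma/(8K)$ for all of its probes $B$. Let $H_S$ be the set of hypotheses whose components are all visible, and $H_g$ the set of those whose components are all deep. Both contain the empty hypothesis. If $S$ is good, then $H_g\subseteq H_S$.

**Lemma 4.2.** *For every $S$ of size $m$, at most $M=m^q(d/\alpha)^{O(d^2)}$ elements of $P$ are visible.*

*Proof.* Let $X$ be visible, and consider those vectors $X^{-1}\bar x$, $x\in S$, that have norm at most $R$. Every unit vector $u$ has inner product at least $\gamma/32$ in absolute value with one of them. In particular they span $\mathbb R^q$.

Choose $q$ of them, coming from $\mathcal T\subseteq S$, whose matrix $Z$ has the largest absolute determinant. By Cramer's rule each of the vectors equals $Zy$ with $\|y\|_\infty\le1$. Hence $\|Z^\top u\|\ge\gamma/(32\sqrt q)$ for every unit $u$. The singular values of $X^{-1}Y_{\mathcal T}$ therefore lie in $[\gamma/(32q),R]$, and $\mathrm{dist}(X,Y_{\mathcal T})=O(\log q)$. There are at most $m^q$ choices of $\mathcal T$, so Claim 2.4(b) finishes the proof. ∎

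Thus $|H_S|\le(1+KM)^k$. Since good samples exist, $H_g$ is also finite. Set
$$\lambda=\frac{2K}{\gamma}\log\frac{2kKM}{\beta}=\tilde O(D/\alpha).$$
Let $Q_S$ and $Q_S^\circ$ be the distributions proportional to $e^{-\lambda\ell_S(h)}$ on $H_S$ and on $H_g$, respectively. The second is used only in the analysis.

**Lemma 4.3 (Pruning).** *Let $S$ be good. For a hypothesis $h$, let $h^\circ\in H_g$ be obtained by emptying the slots that are not deep. Then*
$$\ell_S(h)\ge\ell_S(h^\circ)+\tfrac\gamma2(|h|-|h^\circ|).$$
*Moreover, $Q_S(H_g)\ge1-\beta$ and $Q_S^\circ=Q_S(\,\cdot\mid H_g)$.*

*Proof.* Put $u=|h|-|h^\circ|$. Each emptied slot $(w,X)$ has a probe $B$ with $\hat g_S(B)\le\gamma/(4K)\le\gamma w/4$. Adding these probes to a test $A$ for $h^\circ$ gives a test $A'$ for $h$, with
$$h(A')\ge h^\circ(A)+(1-\gamma/4)u,\qquad\hat g_S(A')\le\hat g_S(A)+\gamma u/4 .$$
So in passing from $h^\circ$ to $h$, the first term of the loss rises by at least $(1-\gamma/2)u$. The second term falls by $(1-\gamma)u$. This proves the inequality.

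Each $h\in H_S$ arises from $h^\circ$ by filling empty slots. A slot can be filled in at most $KM$ ways, and each filled slot adds at least $1/K$ to $u$. The ratio of the normalizing constants of $Q_S$ and $Q_S^\circ$ is therefore at most
$$\big(1+KMe^{-\lambda\gamma/(2K)}\big)^k=(1+\beta/(2k))^k\le1+\beta .$$
Since $H_g\subseteq H_S$, the remaining claims follow. ∎

Call $h\in H_S$ *$S$-optimal* if $\ell_S(h)\le\min_{H_S}\ell_S+\alpha$.

**Lemma 4.4 (Accuracy).** *A draw from $Q_S$ is $S$-optimal with probability at least $1-\beta$. If $S$ is good and $P$ is adequate, every $S$-optimal $h$ has $e(h)\le C\cdot\mathrm{OPT}+27\alpha$.*

*Proof.* The first claim follows from $(1+KM)^ke^{-\lambda\alpha}\le\beta$.

For the second, $(h^*)^\circ\in H_S$, so Lemma 4.3 gives $\ell_S(h)\le\ell_S(h^*)+\alpha\le e(h^*)+2\alpha$. Let $A=A(h,h^*)$. By (4.2),
$$\sup_{A'}(h-g)(A')\le(h-h^*)(A)+2\alpha+e(h^*)\le(h-\hat g_S)(A)+2e(h^*)+3\alpha .$$
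Adding $1-|h|$ to both sides gives
$$e(h)\le\frac{\ell_S(h)}{1-\gamma}+2e(h^*)+3\alpha\le\Big(2+\frac1{1-\gamma}\Big)e(h^*)+7\alpha .$$
Now use (4.1). ∎

**Lemma 4.5 (Stability).** *For independent $S,S'\sim g^m$, we have $\mathbb E\,\mathrm{KL}(Q^\circ_{S'}\|Q^\circ_S)\le\kappa:=\lambda^2/(2m)$.*

*Proof.* Call the expectation $\kappa'$; it is finite because the loss is bounded. Let $\bar\ell(h)=\mathbb E\,\ell_S(h)$ and draw $h'\sim Q^\circ_{S'}$. The logarithms of the two normalizing constants have the same mean, and $S$ is independent of $(S',h')$. Hence
$$\kappa'=\lambda\,\mathbb E[\bar\ell(h')-\ell_{S'}(h')].$$
Apply the inequality $\mathbb E_{Q'}F\le\mathrm{KL}(Q'\|Q)+\log\mathbb E_Qe^F$ with $F=2\lambda(\bar\ell-\ell_{S'})$. Averaging and using Jensen's inequality,
$$2\kappa'\le\kappa'+\log\mathbb E_S\,\mathbb E_{h\sim Q_S^\circ}\,\mathbb E_{S'}\,e^{2\lambda(\bar\ell(h)-\ell_{S'}(h))}.$$
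By the bounded differences inequality, the innermost expectation is at most $e^{(2\lambda)^2/(8m)}=e^\kappa$. ∎

### 4.3 The learners

The seed $\omega$ assigns an independent exponential variable $\omega_h$ of mean one to each hypothesis. Let $\mathrm{win}(S,\omega)$ be the minimizer of $\omega_h/Q_S(h)$ over $H_S$, with ties broken in a fixed order.

**Proof of the upper bound in Theorem 1.5.** Take $P=\mathcal C$ and $\beta=\eta/10$, and output $\mathrm{win}(S,\omega)$. By Lemmas 4.1 and 4.4 it is accurate with probability at least $1-2\beta$. By Lemmas 2.3, 4.3 and 4.5 and Pinsker's inequality, two runs disagree with probability at most
$$2\beta+2\big(2\beta+\sqrt{\kappa/2}\big)=6\beta+\lambda/\sqrt m .$$
Since $\lambda$ depends only logarithmically on $m$, this is at most $\eta$ for some $m=\tilde O(D^2/(\alpha^2\eta^2))$. ∎

For the rest of the paper take $\beta=1/100$. Put $L_0=\frac2\beta e^{(\kappa+1)/\beta}$ and
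$$\mathcal L(S,\omega)=\{h\in H_S:\omega_h\le L_0Q_S(h)\}.$$
Replace this list by the empty list if it has more than $L_0/\beta$ elements. Say that $\omega$ *succeeds* on $(S,S')$ if $\mathrm{win}(S',\omega)$ is $S'$-optimal and belongs to $\mathcal L(S,\omega)$. This notion does not refer to $g$.

**Lemma 4.6.** *For independent $S,S'\sim g^m$ and $\omega$, with probability at least $0.93$ the sample $S'$ is good and $\omega$ succeeds on $(S,S')$.*

*Proof.* Let $h=\mathrm{win}(S',\omega)$. Both samples are good except with probability $2\beta$. Each of the following events has probability at most $\beta$ jointly with both samples being good.

1. $h$ is not $S'$-optimal (Lemma 4.4).
2. $h\notin H_g$ (Lemma 4.3).
3. $h\in H_g$ and $\log(Q^\circ_{S'}(h)/Q^\circ_S(h))>(\kappa+1)/\beta$. This uses $Q_{S'}\le Q_{S'}^\circ$ on $H_g$, the bound $\mathbb E_{Q'}(\log\frac{Q'}{Q})_+\le\mathrm{KL}(Q'\|Q)+1$, Lemma 4.5 and Markov's inequality.
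4. $\omega_h>Q_{S'}(h)/\beta$ (Lemma 2.3).
5. The list is discarded. Its expected size is at most $L_0$, so Markov's inequality applies.

If both samples are good and none of these events occurs, then
$$\omega_h\le Q^\circ_{S'}(h)/\beta\le\tfrac12L_0Q^\circ_S(h)\le L_0Q_S(h).$$
So $\omega$ succeeds. ∎

**Proof of the seeded case of Theorem 1.4.** Take $P=\mathcal C$ and output $\mathcal L(S,\omega)$. By Lemma 4.6, some fixed good $S'$ has success probability at least $0.93$ over $(S,\omega)$. Let $\tilde g$ be the output for $\mathrm{win}(S',\omega)$. On success it is listed, and it is accurate by Lemma 4.4. The list size satisfies $\log L=O(1+\kappa)=\tilde O(1+D^2/(\alpha^2m))$.

For $m_0\le m<m_1$, use the learner (1.2). In that range $D=\tilde O(D^2/(\alpha^2m))$. ∎

## 5 Removing the seed

When $P$ is finite, a few fixed seeds suffice for all $g$, by Newman's argument [New91].

**Proposition 5.1.** *For every finite $P\subset\mathcal C$ and $m\ge m_1$, there is a deterministic algorithm with list size $\mathrm{poly}(m,\log(2+|P|))\,e^{O(\kappa)}$ and the following property. If $P$ is adequate for $g$, some fixed $\tilde g$ with $d_{\rm TV}(\tilde g,g)\le C\cdot\mathrm{OPT}+27\alpha$ is listed with probability at least $0.92$.*

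*Proof.* Membership of $x$ in all tests and probes is determined by the signs of $s\le K^3|P|^2+|P|(1+|\mathcal V|)$ fixed quadratics: those in (4.3) and those defining probes. Each is linear in $\bar x\bar x^\top$, so there are at most $(2s+1)^{q^2}$ types of points. Whether $\omega$ succeeds on $(S,S')$ depends on the samples only through the types of their $2m$ points.

By Hoeffding's inequality and a union bound, there are $O(1+mq^2\log(2s+1))$ seeds such that, for every $(S,S')$, the fraction of them that succeed is within $0.01$ of the success probability of a random seed. Output the union of $\mathcal L(S,\omega)$ over these seeds.

Given $g$, Lemma 4.6 and averaging give one of these seeds $\omega$ and a good $S'$ such that $\omega$ succeeds on $(S,S')$ with probability at least $0.92$ over $S$. Take $\tilde g$ to be the output for $\mathrm{win}(S',\omega)$, and apply Lemma 4.4. ∎

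It remains to find an adequate finite set $P$ stably. The set may be very crude, since only $\log\log|P|$ enters $\log L$. We first attach to each sample point a Gaussian that crudely approximates its component. We then round these Gaussians to cells of a partition of $G$, and select the popular cells stably.

### 5.1 Locating the component of a point

Generate a sample from $g$ in two stages. Choose a *source* $i\in[k]$ with probability $v_i$, or source $0$ with probability $\tau$. Then draw from the normalization of $g_i$, where $g_0=g-\sum_{i\ge1}g_i$. Call $i\in[k]$ *substantial* if $v_i\ge\alpha/k$. Heavy indices are substantial, and substantial indices satisfy $g_i/v_i\le K\mathcal N_{X_i}$.

Choose $n=\tilde O(kd/\alpha)$ with $n\ge2Kq$ and $e^{-n/(8K)}\le\zeta/4$, where $\zeta=1/(100n)$. Put $b=16Kq^2/\zeta$. Say that $Y\in G$ *covers* $x$ if $\|Y^{-1}\bar x\|\le qb^2$.

Given a reference sample $S_0\sim g^n$, consider the matrices $Y_{\mathcal T}$, $\mathcal T\subseteq S_0$, that cover $x$. Let $Y(x)$ be one of least determinant, or $I$ if there is none.

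**Lemma 5.2.** *There is $r=O(d^2\log n)$ such that, if $i$ is substantial and $x\sim g_i/v_i$ is independent of $S_0$, then $\mathrm{dist}(Y(x),X_i)\le r$ with probability at least $1-\zeta$.*

*Proof.* Covering and the order of determinants are invariant under $G$, so we work in coordinates where $X_i=I$. By the Chernoff bound, $S_0$ has at least $q$ points with source $i$, except with probability $\zeta/4$. Let $\mathcal T$ be the first $q$ of them, and let $Z$ be their matrix.

For each point $y\in\mathcal T\cup\{x\}$, we have $\Pr[\|\bar y\|>b]\le Kq/b^2$. By Claim 2.4(c), each column of $Z$ is within $1/b$ of the span of the others with probability at most $2K/b$. These probabilities sum to at most $\zeta/4$.

Outside these events, the rows of $Z^{-1}$ have norm at most $b$. Hence $\|Y_{\mathcal T}\|\le b$ and $\|Y_{\mathcal T}^{-1}\|\le qb$. So $Y_{\mathcal T}$ covers $x$, and $\det Y(x)\le b^q$.

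Next put $\sigma=\zeta/(4Kqb^2n^q)$ and condition on $S_0$. If a candidate $Y$ has a singular value below $\sigma$, choose a unit vector $v$ with $\|Y^\top v\|\le\sigma$. Then $Y$ can cover $x$ only if $|\langle v,\bar x\rangle|\le\sigma qb^2$, which has probability at most $2K\sigma qb^2$. There are at most $n^q$ candidates. So no such $Y$ covers $x$, except with probability $\zeta/2$.

Outside all these events, the singular values of $Y(x)$ lie in $[\sigma,b^q\sigma^{-d}]$. Take $r=\log(b^q\sigma^{-d})$. ∎

### 5.2 Partitions of the space of Gaussians

**Lemma 5.3.** *For $r\ge1$ there is a family of $\mathrm{poly}(k,d,r)$ partitions of $G$, each into countably many cells of diameter $\mathrm{poly}(k,d,r)$, with the following property. For any $k$ closed balls of radius $r$, some partition in the family splits none of them.*

*Proof.* Write $X=UA$, with $U$ unit lower triangular and $A=\mathrm{diag}(1,e^{a_1},\dots,e^{a_d})$. We partition the diagonal part first and the triangular part second.

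*The diagonal part.* Each $a_j$ is $1$-Lipschitz on $G$. Let $\Lambda=3r(kd+1)$. For a shift $s\in\{0,\dots,kd\}$, cut every coordinate $a_j$ at the points $3rs+\Lambda\mathbb Z$. This divides $G$ into *slabs*. A real number is within $r$ of a cut for at most one $s$. The $k$ centers have $kd$ coordinates, so for some $s$ each ball lies in a single slab.

Every slab is a left translate of $G_0=\{UA:a\in[0,\Lambda)^d\}$. It therefore suffices to find polynomially many partitions of $G_0$, into cells of polynomial diameter, such that every $r$-ball of $G_0$ is split by at most a $1/(2k)$ fraction of them. We then use the same partition in every slab.

*The triangular part.* Put $W=4kq^3e^{\Lambda+2r}$. Let $\Gamma$ be the group of unit lower triangular matrices $E$ with $E_{ij}\in W^{i-j}\mathbb Z$. It acts on $G_0$ by isometries. For $y\in[0,1)^{\binom q2}$ let
$$F_y=\{UA\in G_0:\ U_{ij}/W^{i-j}\in[y_{ij}-1,y_{ij})\text{ for all }i>j\}.$$
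We have $(EU)_{ij}=E_{ij}+\sum_{j<l\le i}E_{il}U_{lj}$. Solving each row in decreasing order of $j$ shows that each $UA\in G_0$ has a unique $E\in\Gamma$ with $EUA\in F_y$. So the $\Gamma$-translates of $F_y$ partition $G_0$.

In this solution the sum over $l$ does not depend on $y_{ij}$. Hence, for uniform $y$, the position of $(EU)_{ij}/W^{i-j}$ within its interval is uniform. On $F_y$ the entries of $U$ and $U^{-1}$ are at most $(2W)^d$ in absolute value, so the cells have diameter $\mathrm{poly}(k,d,r)$.

Suppose that $X'=U'A'\in G_0$ is within $2r$ of $X=UA$. Then $U^{-1}U'=A(X^{-1}X')A'^{-1}$ is unit lower triangular with norm at most $e^{\Lambda+2r}$. Since $EU'=(EU)(U^{-1}U')$,
$$|(EU')_{ij}-(EU)_{ij}|\le qW^{i-j-1}e^{\Lambda+2r}.$$
A union bound over the entries shows that a uniform $y$ splits the $2r$-ball of $X$ in $G_0$ with probability at most $q^3e^{\Lambda+2r}/W=1/(4k)$.

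By Claim 2.4(b), $F_0$ has an $r$-net of size $e^{\mathrm{poly}(k,d,r)}$. By Hoeffding's inequality, there are polynomially many vectors $y$ such that the $2r$-ball of each net point is split by at most a $1/(2k)$ fraction of them. The partitions are $\Gamma$-invariant, and every $r$-ball of $G_0$ lies in a $\Gamma$-translate of one of these $2r$-balls. This gives the required partitions. ∎

### 5.3 Selecting the popular cells

**Lemma 5.4.** *Let $B_1,\dots,B_T$ be i.i.d. random subsets of a countable set, each of size at most $u$, where $T\ge c'\log(2u)$ for a large constant $c'$. There is an algorithm that lists*
$$(uT+1)^{O\left(1+u\sqrt{\log(uT+1)/T}\right)}$$
*sets of size at most $2u$, with the following property. Some set $H$, depending only on the law of $B_1$ and on $T$ and $u$, contains every $z$ with $\Pr[z\in B_1]\ge3/4$ and is listed with probability at least $0.995$.*

*Proof.* Let $p(z)=\Pr[z\in B_1]$, and let $\hat p(z)$ be the empirical frequency. The events $\{B:z\in B\}$ have growth function at most $uT+1$. By Lemma 2.2, with probability at least $0.995$,
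$$\sup_z|\hat p(z)-p(z)|\le\sigma,\qquad\text{where }\sigma=O\big(\sqrt{\log(uT+1)/T}\big)\le1/4 .$$

At most $4u$ elements have $p(z)\ge1/4$. By averaging, some $y\in[1/2,3/4]$ has at most $32u\sigma$ elements with $|p(z)-y|\le\sigma$. Let $H=\{z:p(z)\ge y\}$, so that $|H|\le2u$.

On the event above, all elements of $H$ are observed, and $H$ differs from $\{\hat p\ge y\}$ in at most $32u\sigma$ elements. The algorithm takes each of the $T$ sets $\{\hat p\ge j/T\}$, $j\in[T]$, and inserts or deletes at most $32u\sigma$ observed elements in all possible ways. It lists the results of size at most $2u$. There are at most $T(uT+1)^{32u\sigma}$ of them. ∎

**Proof of Theorem 1.4.** We describe a learner that uses two independent samples of size $m\ge m_1$. Let $u=\lceil k+4k/\gamma\rceil$ and $T=\lfloor m/(2n)\rfloor$. Enlarging $m_1$ by logarithmic factors, we may assume that $T\ge c'\log(2u)$.

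*The algorithm.* Split the first sample into $T$ batches, each with $n$ reference points and $n$ voters. Take $r$ from Lemma 5.2, and do the following for each partition from Lemma 5.3.

1. In batch $j$, each voter $x$ votes for the cell containing $Y(x)$. Let $B_j$ consist of the $u$ cells with the most votes, omitting cells with no votes and breaking ties in a fixed order.
2. Apply Lemma 5.4 to $B_1,\dots,B_T$.
3. For each listed set of cells, let $P$ be the set of points of $\mathcal C$ in those cells. Run the algorithm of Proposition 5.1 for $P$ on the second sample.

Output the union of all the resulting lists.

*Stability and accuracy.* Fix a partition that splits none of the $r$-balls around $X_1,\dots,X_k$. In a given batch, Lemma 5.2 and Chernoff bounds show that the following all hold with probability at least $0.9$.

- Every voter with a substantial source $i$ votes for the cell of $X_i$.
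- Every heavy $i$ is the source of at least $n\vartheta/2$ voters.
- At most $2n(\tau+\alpha)$ voters have a source that is not substantial.

In that case the cell of every heavy $X_i$ receives at least $n\vartheta/2$ votes. The number of cells with that many votes is at most $k+4(\tau+\alpha)/\vartheta\le u$. So the cell of each heavy $X_i$ belongs to $B_j$ with probability at least $0.9$.

The set $H$ of Lemma 5.4 therefore gives an adequate set $P$ that does not depend on the samples. The distribution $\tilde g$ of Proposition 5.1 for this $P$ is accurate. It is listed with probability at least $0.995\cdot0.92>0.91$.

*List size.* By Lemma 5.3 and Claim 2.4(b), every set $P$ used has $\log(2+|P|)\le\mathrm{poly}(m)$. Multiplying the numbers of partitions, sets of cells and hypotheses gives
$$\log L=O\Big(\log m+\frac{\lambda^2}{m}+\frac{k\log^{3/2}m}{\sqrt T}\Big)=\tilde O\Big(1+\frac{D^2}{\alpha^2m}+\sqrt{\frac{k^3d}{\alpha m}}\Big).$$
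For a suitable $m=\tilde O(D^2/\alpha^2+k^3d/\alpha)$, the middle expression is $O(\log m)$, so $L=\mathrm{poly}(k,d,1/\alpha)$.

Finally, use the learner (1.2) when fewer than $2m_1$ samples are available, or when its list is shorter. ∎

## 6 More on related work

Private learnability of unrestricted GMMs was first proved in [AAL24]. In the realizable setting, Ashtiani, Majid and Narayanan [AMN24] reduced the dependence on $k$ and $d$ to about $kd^2+k^{1.5}d^{1.75}+k^2d$. For $d\ge k^2$ and fixed accuracy and privacy parameters, Theorem 1.5 therefore shows that replicability costs quadratically more than privacy for GMMs. Bun et al. [BGH+23] gave a general quadratic conversion from privacy to replicability, and a quadratic separation for one-way marginals. A recent general reduction from private to non-private agnostic density estimation [AAB+26] multiplies two non-private sample complexities, so for GMMs it is again quadratic in $D$.

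Hopkins et al. [HIK+24] related replicable mean estimation to isoperimetric tilings and proved lower bounds that are quadratic in the dimension. List replicability was introduced in [CMY23, DPVV23]. Chen et al. [CBPV26] showed that $L$-list replicable estimation of $d$ coin biases to $\ell_\infty$ error $\alpha$ takes $\tilde\Theta(d^2/(\alpha^2\log L))$ tosses, for $d+1\le L\le2^d$. Their lower bound combines the neighborhood Sperner/KKM lemma of [VDP+24] with the same change of measure as (3.2). We replace that lemma by Lemma 3.2, which needs only an average error bound over the components. Our upper bound must also handle unbounded parameters, non-identifiability and arbitrary input distributions, none of which arises for coins.

Several ingredients of Sections 4 and 5 come from earlier work.

- The distribution $Q_S$ is the exponential mechanism [MT07] for a minimum distance loss [Yat85], as in [BKSW19, AAK21].
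- Counting Gaussians through small subsets of the sample follows [ABH+20, AMN24].
- Lemma 4.5 is a known argument for Gibbs distributions [XR17, ABT+21].
- Correlated sampling was used for stability in [GKM21]. The lists $\mathcal L(S,\omega)$ are in the spirit of the Poisson matching lemma [LA21].
- Lemma 5.2 is a high dimensional counterpart of the use of consecutive differences for univariate mixtures in [AMN24].
- The threshold in Lemma 5.4 is chosen as in the replicable heavy hitters algorithm of [ILPS22].

### 6.1 Discussion on stability

Global stability [BLM20] is the case $L=1$ of Definition 1.1. It was set aside in [AAL25] because $\rho$ was expected to be exponentially small for polynomial sample sizes. Returning a uniform element of the list in Theorem 1.4 gives a globally stable agnostic learner for unrestricted GMMs with $\rho=1/\mathrm{poly}(k,d,1/\alpha)$ and polynomially many samples. On the other hand, Theorem 1.2 shows that $\rho=e^{-\Omega(kd^2)}$ is unavoidable with $O(kd^2/\alpha^2)$ samples.

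## A Additional facts

**Proof of Claim 2.4.**

(a) By invariance take $Y=I$. Write the squared singular values of $X$ as $e^{y_j}$, where $|y_j|\le2\xi\le1$. Then
$$\mathrm{KL}(\mathcal N_X\|\mathcal N_I)=\tfrac12\sum_j(e^{y_j}-1-y_j)\le2q\xi^2 .$$
Apply Pinsker's inequality.

(b) By invariance center the ball at $I$. If $Y,Y'$ lie in the ball and $\|Y-Y'\|\le\xi e^{-r}$, then $\mathrm{dist}(Y,Y')\le\log(1+\xi)<\xi$. So the set is $\xi e^{-r}$-separated inside an operator norm ball of radius $e^r$ in $\mathbb R^{q\times q}$. Comparing volumes gives the bound.

(c) We may assume $s\le1/2$. The variable $\langle v,\bar z\rangle$ is Gaussian with mean $\mu$ and variance $\sigma^2$, where $\mu^2+\sigma^2=1$. If $\sigma\ge0.4$, its density is at most $1$. If $\sigma=0$, the probability is zero. If $0<\sigma<0.4$, then $|\mu|>0.9$, so $[-s,s]$ is at distance at least $0.4$ from the mean. At that distance any Gaussian density is at most $1/(0.4\sqrt{2\pi e})<1$. ∎
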